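# On Comparing Forecasts Under a Single Measurement Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoga and Dimitriadis (2023) show that Bregman losses are the only loss functions whose expected differences are unaffected by all conditionally unbiased proxies of the target. We show that one error distribution is enough. In every dimension, a continuous loss for a location functional is a Bregman loss as soon as it is exactly robust to a single non-arithmetic additive error with mean zero. For a single error distribution, ordering robustness can be strictly weaker than exact robustness. We determine the ordering robust losses for univariate targets and, under additional regularity, for multivariate targets. In the univariate case, losses outside the Bregman class qualify if and only if the moment generating function of the error is finite near zero. In the multivariate case, they qualify if and only if one of its level sets is an ellipsoid.

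**Keywords:** Bregman Loss, Convolution Equation, Equal Predictive Ability, Measurement Error

**JEL classification:** C12, C52, C53

## 1 Motivation

Competing forecasts are usually compared by testing whether their expected losses agree, either unconditionally (Diebold and Mariano, 1995) or conditionally (Giacomini and White, 2006). For targets such as output growth or volatility, the losses must be computed from a noisy proxy. The test is then informative only if the loss function is robust to the noise.

Hoga and Dimitriadis (2023), henceforth HD, call a loss *exactly robust* if every conditionally unbiased proxy leaves expected loss differences unchanged. They call it *ordering robust* if every such proxy preserves their signs. By their Theorem 1, either property characterizes the Bregman losses, and thus the mean. Both definitions range over all unbiased proxies, whereas an evaluator faces one particular error. The theorem therefore leaves open whether other losses can be used when the error is, say, Gaussian with a given variance.

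Our first main contribution is to show that knowing the error distribution does not enlarge the class of exactly robust losses. Take any non-arithmetic distribution with mean zero on $\mathbb R^k$. A continuous loss for a location functional that is exactly robust to this one additive error is a Bregman loss (Theorem 1). We need no differentiability or growth conditions, and the conclusion fails for every arithmetic error with mean zero.

Our second main contribution concerns ordering robustness, for which the error distribution does matter. Theorem 2 classifies the ordering robust losses for $k=1$, and also covers biased and multiplicative errors. Theorem 3 gives the classification for $k\ge2$ under additional regularity. The extra losses found there do not elicit the mean, yet they leave the null hypothesis of equal conditional predictive ability (ECPA) intact.

Besides HD, the closest studies are Hansen and Lunde (2006), Patton (2011) and Laurent et al. (2013) on volatility proxies. The necessity results of the latter two again range over all unbiased proxies. Holzmann and Klar (2023) extend the sufficiency part to general moments and their ratios, given a separate unbiased proxy for each moment. Ferro (2017) and Bessac and Naveau (2021) use a known error distribution to correct the score, and Kleen (2024) studies how sensitive scores are to measurement error. For binary labels with symmetric noise, van Rooyen et al. (2015) show that order preservation forces an affine relation between clean and noise-corrected losses. Our Lemma 1 is a counterpart of that observation. We are not aware of an earlier characterization for a single additive error distribution.

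Robustness to one error makes loss differences solve a convolution equation. Deny (1960) describes the nonnegative solutions of such equations. Loss differences change sign, however, and signed solutions abound: for standard Gaussian errors they include all harmonic polynomials. The main work is to extract enough nonnegative solutions from the consistency of the loss.

Section 2 states the results and Section 3 concludes. Appendix A proves the theorems, and Appendix B proves the two main lemmas.

## 2 Main Results

### 2.1 Characterizing Exactly Robust Loss Functions

Let $L:\mathbb R^k\times\mathbb R^k\to\mathbb R$ be Borel, where $L(y,x)$ is the loss of forecast $x$ at outcome $y$. Put
$$d(y,x_1,x_2)=L(y,x_1)-L(y,x_2),\qquad \bar L(F,x)=\int L(y,x)\,\mathrm dF(y).$$
Let $\mathcal P_0$ be the class of finitely supported distributions. The loss is *strictly $\mathcal P_0$-consistent* for $T$ if $T(F)$ is the unique minimizer of $\bar L(F,\cdot)$ for every $F\in\mathcal P_0$. For a strictly convex $\phi$ with subgradient $\mathrm d\phi$, write
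$$B_\phi(y,x)=\phi(y)-\phi(x)-\langle \mathrm d\phi(x),y-x\rangle .$$
A *Bregman loss* has the form $B_\phi(y,x)+a(y)$.

A *forecasting problem* consists of a target $Y_t$, a proxy $\widehat Y_t$, an information set $\mathcal F_{t-1}$ and $\mathcal F_{t-1}$-measurable forecasts $x_{1t},x_{2t}$, such that the loss differences in
$$\Delta_t=\mathrm E_{t-1}[d(Y_t,x_{1t},x_{2t})],\qquad \widehat\Delta_t=\mathrm E_{t-1}[d(\widehat Y_t,x_{1t},x_{2t})]$$
are integrable. Here $\mathrm E_{t-1}$ denotes expectation given $\mathcal F_{t-1}$.

Fix a distribution $\nu$ on $\mathbb R^k$, let $\varepsilon\sim\nu$, and put $M(\theta)=\mathrm E[e^{\langle\theta,\varepsilon\rangle}]\in(0,\infty]$. We call $\widehat Y_t=Y_t+\varepsilon_t$ a *$\nu$-proxy* if $\varepsilon_t\sim\nu$ is independent of $\sigma(Y_t)\vee\mathcal F_{t-1}$.

**Definition 1.** The loss $L$ is

- *exactly $\nu$-robust* if $\widehat\Delta_t=\Delta_t$ a.s.,
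- *ordering $\nu$-robust* if $\operatorname{sign}\widehat\Delta_t=\operatorname{sign}\Delta_t$ a.s.,
- *null $\nu$-robust* if $\Delta_t=0$ a.s. implies $\widehat\Delta_t=0$ a.s.,

in every forecasting problem with a $\nu$-proxy.

Each property implies the next. The last only asks that the null hypothesis of an ECPA test carry over to the proxy. We use the following assumptions.

- **D1:** $\nu$ is non-arithmetic, that is, no $u\ne0$ satisfies $\langle u,\varepsilon\rangle\in\mathbb Z$ a.s.
- **D2:** $\mathrm E|d(y+\varepsilon,x_1,x_2)|<\infty$ for all $y,x_1,x_2$.
- **D3:** $L$ is continuous and strictly $\mathcal P_0$-consistent for a *location functional* $T$, by which we mean that $T(F)$ lies in the convex hull of the support of $F$.

D1 holds whenever $\nu$ has an absolutely continuous component. D2 says that expected loss differences exist for constant targets.

**Theorem 1.** *Let D1–D3 hold and $\mathrm E[\varepsilon]=0$. Then the following are equivalent:*

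*(a) $L$ is a Bregman loss;*

*(b) $L$ is exactly $\nu$-robust;*

*(c) $\widehat\Delta_t=\Delta_t$ a.s. in every forecasting problem with $\mathrm E_{t-1}[\widehat Y_t]=\mathrm E_{t-1}[Y_t]$;*

*(d) $T$ is the mean.*

*If $M(\theta)=\infty$ for all $\theta\neq0$, they are also equivalent to ordering $\nu$-robustness and to null $\nu$-robustness.*

Statement (c) is the exact robustness of HD, and the equivalence of (a), (c) and (d) is contained in their theorem. The new implication is (b) $\Rightarrow$ (a), together with the final assertion. Thus, a single Student $t$ error with finite mean already yields their whole chain of equivalences.

**Remark 1.** D1 is necessary. If $\mathrm E[\varepsilon]=0$ and $\langle u,\varepsilon\rangle\in\mathbb Z$ a.s. for some $u\ne0$, then $(2+\cos 2\pi\langle u,y\rangle)\,|y-x|^2$ satisfies D2, D3 and (b), but elicits a weighted mean.

**Remark 2.** HD allow more general domains and classes of distributions, and they do not assume continuity or the convex hull condition. Some normalization of $T$ is needed even against all proxies, since $|y-2x|^2$ satisfies (c) and elicits half the mean. In Theorem 1, the convex hull condition cannot be weakened to $T(\delta_y)=y$. To see this, let $\nu=N(0,I_3)$ and $h(y)=(y_1,y_2,y_3+y_1y_2)$. Then $|h(y)-h(x)|^2$ is exactly $\nu$-robust and elicits $(\mathrm EY_1,\ \mathrm EY_2,\ \mathrm EY_3+\operatorname{Cov}(Y_1,Y_2))$.

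### 2.2 Characterizing Ordering Robust Loss Functions

For univariate targets, a weaker assumption than D3 suffices.

- **D3′:** $L(\cdot,x)$ is continuous for every $x$, the unique minimizer of $L(y,\cdot)$ is $y$, and $\bar L(F,\cdot)$ is quasi-convex for every $F\in\mathcal P_0$.

For $k=1$, D3 implies D3′ by Lemma 2. Moreover, D3′ admits the absolute error, quantile, expectile and Huber losses, as well as Bregman losses with non-differentiable $\phi$. The next result places no moment condition on $\nu$ beyond D2.

**Theorem 2.** *Let $k=1$, and let D1, D2 and D3′ hold. Then null and ordering $\nu$-robustness are equivalent. They hold if and only if*
$$L(y,x)=e^{\alpha y}B_\phi\big(g(y),g(x)\big)+a(y)\tag{1}$$
*for a strictly convex $\phi$ on $g(\mathbb R)$ and an $\alpha$ with $M(\alpha)<\infty$, where either*

*(i) $g(y)=e^{(\beta-\alpha)y}$ for some $\beta>\alpha$ with $M(\beta)=M(\alpha)$, or*

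*(ii) $g(y)=y$ and $\mathrm E[\varepsilon e^{\alpha\varepsilon}]=0$.*

*In both cases, $\widehat\Delta_t=M(\alpha)\Delta_t$ for every $\nu$-proxy.*

The losses (1) belong to the known family for ratios of expectations (Gneiting, 2011). In case (i) they elicit $(\beta-\alpha)^{-1}\log(\mathrm E e^{\beta Y}/\mathrm Ee^{\alpha Y})$.

**Corollary 1.** *Let $k=1$, let D1 hold and $\mathrm E[\varepsilon]=0$. Among the losses satisfying D2 and D3′, the exactly $\nu$-robust ones are the Bregman losses. Further ordering $\nu$-robust losses exist if and only if $M$ is finite in a neighborhood of zero.*

For example, $\cosh(\beta(y-x))-1$ with $\beta>0$ is ordering robust to every symmetric error with $M(\beta)<\infty$. To use it, the evaluator needs no further knowledge of the error distribution.

Volatility proxies often have the multiplicative form $\widehat Y_t=Y_te^{\varepsilon_t}$ with $Y_t>0$. Definition 1 carries over by taking logarithms.

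**Corollary 2.** *Let $k=1$, let D1 hold and $\mathrm E[e^\varepsilon]=1$. Consider losses on $(0,\infty)^2$ for which $L(e^y,e^x)$ satisfies D2 and D3′. Such a loss is exactly robust to the multiplicative error $e^\varepsilon$ if and only if it is a Bregman loss. Further ordering robust losses always exist.*

Hence the characterization of Patton (2011), which rests on rankings, cannot be obtained from any single error of this kind. Its counterpart for exact robustness can.

For multivariate targets, we add the following assumption.

- **D4:** The set $\{M<\infty\}$ is open, $L$ is twice continuously differentiable, and the Hessian $H(x)$ of $L(x,\cdot)$ at $x$ is nonsingular for every $x$.

Let $U$ be uniform on the unit sphere $\mathbb S\subset\mathbb R^k$. For positive definite $\Sigma$, put $\psi_\Sigma(z)=\mathrm E[e^{\langle \Sigma^{1/2}U,z\rangle}]$.

**Theorem 3.** *Let $k\geq2$, let D1–D4 hold and $\mathrm E[\varepsilon]=0$. Then null and ordering $\nu$-robustness are equivalent. They hold if and only if either $L$ is a Bregman loss, or some level set $\{M=c\}$ with $1<c<\infty$ is an ellipsoid $\theta_0+\Sigma^{1/2}\mathbb S$ and*
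$$L(y,x)=C\,e^{\langle\theta_0,y\rangle}\,\psi_\Sigma(y-x)+a(y),\qquad C>0.\tag{2}$$
*In the latter case, $\widehat\Delta_t=c\,\Delta_t$ for every $\nu$-proxy. For each ellipsoidal level set, the loss (2) with $a=0$ satisfies D2–D4.*

Unlike (1), the form (2) contains no free function $\phi$. For Gaussian errors, every level $c>1$ gives such a loss. For independent standard Laplace components, $M(\theta)=\prod_i(1-\theta_i^2)^{-1}$ on $(-1,1)^k$, and no level does. Indeed, an ellipsoidal level set would by symmetry be a centered sphere, and its radius $r>0$ would have to satisfy $1-r^2=(1-r^2/2)^2$.

### 2.3 Testing Equal Predictive Ability

For the losses in Theorems 1–3, $\widehat\Delta_t$ is a fixed positive multiple of $\Delta_t$. The conditional and unconditional null hypotheses are therefore the same for the target and the proxy.

For any other loss meeting the assumptions of Theorem 2 or 3, the proxy-based test can fail completely. By Lemma 1, there are constant forecasts and an i.i.d. target with at most two values such that $\Delta_t=0$, while $Z_t=d(\widehat Y_t,x_1,x_2)$ is i.i.d. with nonzero mean. Since $\mathrm E|Z_t|<\infty$ implies $n^{-2}\sum_{t\le n}Z_t^2\to0$ a.s., the test statistic $(\sum_{t\le n}Z_t)^2/\sum_{t\le n}Z_t^2$ diverges. The true null is then rejected with probability tending to one.

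All loss differences arising from (1) are analytic in $y$. Hence this failure occurs for the absolute error, quantile, asymmetric expectile and Huber losses under *every* error satisfying D1 and D2.

## 3 Conclusion

For location functionals, one non-arithmetic error with mean zero restricts exactly robust losses as much as all unbiased proxies do together. Ordering robustness, which suffices to preserve the null hypothesis, depends on the level sets of the error's moment generating function.

One case remains open. For $k\ge2$, we have classified the ordering robust losses only under D4, or when the error has no nontrivial exponential moment.

## Appendix A: Proofs

Write $Pf(y)=\mathrm E[f(y+\varepsilon)]$, $e_\theta(y)=e^{\langle\theta,y\rangle}$ and $\Gamma_c=\{M=c\}$. Let $\mathcal D$ be the linear span of the functions $d(\cdot,x_1,x_2)$. We say that $L$ has *factor* $c$ if $Pf=cf$ for all $f\in\mathcal D$. In that case, independence gives $\widehat\Delta_t=c\Delta_t$ for every $\nu$-proxy.

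We extend $T$ to nonzero nonnegative measures with finite support by normalization. A set *positively spans* $\mathbb R^k$ if every vector is a nonnegative combination of its elements.

D1 says that the support of $\nu$ generates a dense subgroup of $\mathbb R^k$. The following result therefore applies.

**Deny's theorem** (Deny, 1960). *Let D1 hold and $c>0$. If $f\ge0$ is Borel, locally bounded and satisfies $Pf=cf$, then $f=\int_{\Gamma_c}e_\theta\,\mu(\mathrm d\theta)$ almost everywhere, for some nonnegative measure $\mu$.*

The integral is convex and finite almost everywhere, hence finite and continuous. For continuous $f$, the identity thus holds everywhere and $\mu$ has mass $f(0)$.

We also use an observation going back to Savage (1971). Suppose that $y$ is the unique minimizer of $L(y,\cdot)$ and
$$L(y,x)=a_0(y)-w(y)\big[b_0(x)+\langle b(x),g(y)\rangle\big],\tag{A.1}$$
where $w>0$ and $g$ is a bijection onto an open convex set. Then the maximum $\phi(s)=\max_x[b_0(x)+\langle b(x),s\rangle]$ is attained only at $x=g^{-1}(s)$. So $\phi$ is strictly convex with subgradient $b(x)$ at $g(x)$, and $L(y,x)=w(y)B_\phi(g(y),g(x))+a(y)$.

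**Lemma 1.** *Let D1, D2 and either D3 or D3′ hold. Suppose the implication defining null $\nu$-robustness holds for constant forecasts, trivial $\mathcal F_{t-1}$ and targets with at most two values. Then $L$ has a factor $c\in\mathbb R$. If $\mathcal D$ contains a nonzero nonnegative function, then $c>0$ and $\Gamma_c\ne\emptyset$.*

**Proof.** Let $f=d(\cdot,x_1,x_2)$ with $x_1\ne x_2$, so that $f(x_1)<0<f(x_2)$. If $f(y)=0$, then $Pf(y)=0$. If $f(y)<0<f(y')$, the distribution on $\{y,y'\}$ that gives $f$ mean zero yields $Pf(y)/f(y)=Pf(y')/f(y')$. Hence $Pf=c(x_1,x_2)f$.

For distinct $x_1,x_2,x_3$, the functions $L(\cdot,x_i)$ are not collinear. Otherwise one of them, $L(\cdot,x_i)$, would be a convex combination of the other two, which is false at $y=x_i$. Applying $P$ to $d(\cdot,x_1,x_3)=d(\cdot,x_1,x_2)+d(\cdot,x_2,x_3)$ thus shows that the three constants agree. So all constants agree.

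Finally, let $0\le p\in\mathcal D$ be nonzero. By continuity, $cp(y)=Pp(y)>0$ for some $y$, so $c>0$. Deny's theorem gives $\Gamma_c\neq\emptyset$. ∎

For a simplex $S\subset\mathbb R^k$ of any dimension and $z\in S$, let $F_z$ be the distribution on the vertices of $S$ with mean $z$.

**Lemma 2.** *Let D3 hold.*

*(i) On measures carried by a fixed finite set, $T$ is continuous in the weights.*

*(ii) The map $z\mapsto T(F_z)$ takes $S$ onto $S$. If $\dim S=k$, $Z\subset\operatorname{int}S$ is compact and $y\in\mathbb R^k$, then the range of $z\mapsto T(F_z+\eta\delta_y)$ contains $Z$ for all small $\eta\geq0$.*

*(iii) If $k=1$, then D3′ holds.*

**Proof.** The minimizers in (i) are unique and stay in a compact set, which gives continuity.

The map in (ii) sends every face into itself. On the relative boundary it is therefore homotopic to the identity, so it has degree one about every relative interior point. Its range is compact and thus equals $S$. By (i), the perturbed maps converge uniformly as $\eta\to0$. For small $\eta$ they therefore have degree one about every point of $Z$.

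Part (iii) is the usual order sensitivity argument (e.g., Bellini and Bignozzi, 2015). The path $z_s=T((1-s)F+s\delta_z)$ runs continuously from $T(F)$ to $z$. Optimality of $z_s$ and $L(z,z_s)\geq L(z,z)$ give $\bar L(F,z_s)\le\bar L(F,z)$. So $\bar L(F,\cdot)$ is monotone on either side of $T(F)$. ∎

The next lemma uses a separation argument of the type found in Steinwart et al. (2014).

**Lemma 3.** *Let D3 hold, $x^*\in\mathbb R^k$ and $\mathcal Y\subset\mathbb R^k$. Let the values of $V:\mathcal Y\to\mathbb R^k$ positively span $\mathbb R^k$. Suppose that for all nonzero measures $F\ge0$ with finite support in $\mathcal Y$,*
$$T(F)=x^*\ \Longrightarrow\ \int V\,\mathrm dF=0\ \Longrightarrow\ x^*\in\operatorname{conv}\operatorname{supp}F.\tag{A.2}$$
*Then there are vectors $\lambda(x)$, $x\in\mathbb R^k$, that positively span $\mathbb R^k$ and satisfy*
$$d(y,x,x^*)\ge\langle\lambda(x),V(y)\rangle\qquad\text{for all }y\in\mathcal Y.\tag{A.3}$$

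**Proof.** Let $F\neq0$ and $\int V\,\mathrm dF=0$. By (A.2), Carathéodory's theorem and Lemma 2(ii), some $G$ carried by $\operatorname{supp}F$ has $T(G)=x^*$. Subtract from $F$ the largest multiple of $G$ that leaves a nonnegative measure. The remainder has smaller support and again integrates $V$ to zero. By induction, $F$ is a sum of measures with minimizer $x^*$, so $T(F)=x^*$.

For fixed $x$, let $\sigma(v)$ be the infimum of $\int d(y,x,x^*)\,\mathrm dF(y)$ over finitely supported $F\geq0$ on $\mathcal Y$ with $\int V\,\mathrm dF=v$. Then $\sigma<\infty$ by positive spanning, and $\sigma(0)=0$ by the first paragraph. So $\sigma$ is finite and sublinear. Any linear minorant of $\sigma$ gives (A.3).

If the $\lambda(x)$ did not positively span, some $v\ne0$ would satisfy $\langle\lambda(x),v\rangle\ge0$ for all $x$. Choose $F$ with $\int V\,\mathrm dF=v$. Then (A.3) gives $T(F)=x^*$, contradicting (A.2). ∎

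The following two lemmas are proved in Appendix B.

**Lemma 4.** *Under D3, $\mathcal D$ contains a nonzero nonnegative function. The span of its nonnegative elements has codimension at most $k$ in $\mathcal D$.*

**Lemma 5.** *Let $k=1$, let D1 hold, and let $M(\alpha)=M(\beta)=c<\infty$ with $\alpha<\beta$. Let $f$ be continuous with $P|f|<\infty$ and $Pf=cf$. Suppose that, for some $b\ge0$, the function $fe_{-\alpha}$ is nonnegative and nondecreasing on $(b,\infty)$, and $fe_{-\beta}$ is nonpositive and nondecreasing on $(-\infty,-b)$. Then $f\in\operatorname{span}(e_\alpha,e_\beta)$.*

**Proof of Theorem 1.** Under (a), loss differences are affine in $y$, which gives (c). Applied to constant targets, (c) gives the factor $1$ and hence (b).

We next show (b) $\Rightarrow$ (a). The factor is $1$, and $\Gamma_1=\{0\}$ by Jensen's inequality and D1. By Deny's theorem,
$$\text{every continuous }f\text{ that is bounded below and satisfies }Pf=f\text{ is constant.}\tag{A.4}$$
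Lemma 4 now gives $h=(h_1,\dots,h_k)$ with $h_i\in\mathcal D$ and $\mathcal D\subset\operatorname{span}(1,h_1,\dots,h_k)$. So for $F\in\mathcal P_0$, the value $T(F)$ depends only on $\int h\,\mathrm dF$. As $T(\delta_y)=y$, the continuous map $h$ is injective. By invariance of domain, $h(\mathbb R^k)$ is open.

Fix $y,y'$, and put $G_s=(1-s)\delta_y+s\delta_{y'}$ and $v_s=(1-s)h(y)+sh(y')$. If $v_s=h(z)$, then $T(G_s)=z$. Therefore
$$\{s\in[0,1]:v_s\in h(\mathbb R^k)\}=\{s\in[0,1]:h(T(G_s))=v_s\}.$$
The left side is open and the right side is closed, so this nonempty set is $[0,1]$. Since $T(G_s)$ runs through the segment $[y,y']$, the map $h$ takes $[y,y']$ onto $[h(y),h(y')]$.

In particular, $h(\mathbb R^k)$ is open and convex. By (A.4) it lies in no half-space, so it equals $\mathbb R^k$. For $k\geq2$, a bijection of $\mathbb R^k$ that preserves collinearity is affine (Berger, 1987, Section 2.6). For $k=1$, the function $h$ is monotone. Each increment $h(\cdot+b)-h$ then has one sign and is constant by (A.4), so $h$ is again affine. Thus (A.1) holds with $w=1$ and $g(y)=y$, which proves (a).

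The equivalence of (a) and (d) is classical, and we include a proof for completeness. Let $F\in\mathcal P_0$ have mean $m$. Under (a), $\bar L(F,x)-\bar L(F,m)=B_\phi(m,x)$, which gives (d). Under (d), take a $k$-simplex $S$ and consider the concave functions
$$z\mapsto\min_x\bar L(F+F_z,x),\qquad z\mapsto\min_x\bar L(\delta_m+F_z,x).$$
Both minima are attained at $x=(m+z)/2$. So the functions have a common supergradient at every $z$, and they differ by a constant on $\operatorname{int}S$. Their difference is $\bar L(F,x)-L(m,x)$ at $x=(m+z)/2$. As $S$ is arbitrary, this does not depend on $x$. Hence loss differences are affine, and (A.1) gives (a).

For the final assertion, let $L$ be null $\nu$-robust. By Lemmas 1 and 4, it has a factor $c$ with $\Gamma_c\ne\emptyset$. If $M$ is finite only at zero, then $c=1$, and (b) holds. ∎

**Proof of Theorem 2.** Under (1), we have $\mathcal D\subset\operatorname{span}(e_\alpha,ge_\alpha)$. In both cases the factor is $M(\alpha)>0$, which gives ordering and null robustness.

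Conversely, let $L$ be null $\nu$-robust, and write $d_{ij}=d(\cdot,x_i,x_j)$. Let $x_1<x_2<x_3$. By quasi-convexity, the convex set
$$\Big\{\Big(\int d_{12}\,\mathrm dF,\ -\int d_{23}\,\mathrm dF\Big):F\in\mathcal P_0\Big\}$$
misses the open negative quadrant. Separation gives $s\in[0,1]$ with $sd_{12}-(1-s)d_{23}\ge0$. Evaluation at $x_1$ and $x_3$ shows that $0<s<1$, and the function is positive at $x_2$. By Lemma 1, $L$ has a factor $c>0$ with $\Gamma_c\neq\emptyset$.

Applying the separation step once or twice gives, for $x_1<x_2\le x_3<x_4$,
$$d_{12}=\kappa\,d_{34}+p,\qquad\kappa>0,\quad 0\le p\in\mathcal D.\tag{A.5}$$
Since $M$ is strictly convex where finite, $\Gamma_c=\{\alpha,\beta\}$ with $\alpha\le\beta$. By Deny's theorem, $p$ is a nonnegative combination of $e_\alpha$ and $e_\beta$. So $pe_{-\alpha}$ is nondecreasing and $pe_{-\beta}$ is nonincreasing.

By (A.5), $d_{12}(x_3)\le p(x_3)$ and $d_{12}(x_4)\ge p(x_4)$. As $x_3,x_4$ are arbitrary, $d_{12}e_{-\alpha}$ is nondecreasing on $[x_2,\infty)$, and hence positive there. Likewise, $\kappa d_{34}(x_1)\le-p(x_1)$ and $\kappa d_{34}(x_2)\ge-p(x_2)$. So $d_{34}e_{-\beta}$ is nondecreasing and negative on $(-\infty,x_3]$. Both conclusions hold for every increasing pair of forecasts.

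If $\alpha<\beta$, Lemma 5 gives $\mathcal D\subset\operatorname{span}(e_\alpha,e_\beta)$, and (A.1) yields case (i).

If $\alpha=\beta$, then $pe_{-\alpha}$ is constant. So $f=d_{34}$ has $fe_{-\alpha}$ nondecreasing on $[x_2,\infty)$ for every $x_2\le x_3$, and thus on $\mathbb R$. For $b>0$, the function $e^{-\alpha b}f(\cdot+b)-f$ is nonnegative, so it is a multiple of $e_\alpha$ by Deny's theorem. Hence $fe_{-\alpha}$ has constant increments and is affine. It is not constant, because $f$ changes sign. Now $Pf=cf$ gives $\mathrm E[\varepsilon e^{\alpha\varepsilon}]=0$, and (A.1) yields case (ii). ∎

**Proof of Corollaries 1 and 2.** Exact robustness means $M(\alpha)=1$ in Theorem 2. In case (ii), $\alpha$ is the unique minimizer of $M$, because $e^{\theta\varepsilon}\ge e^{\alpha\varepsilon}(1+(\theta-\alpha)\varepsilon)$. Every pair $(\alpha,\beta)$ as in case (i) gives a loss satisfying D2 and D3, by taking $\phi(s)=s^2$ and $a=0$.

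If $\mathrm E[\varepsilon]=0$, the minimizer of $M$ is $0$, so case (ii) gives the Bregman losses. Case (i) requires $\alpha<0<\beta$ and has $M(\alpha)>1$. Such pairs exist if and only if $M$ is finite near zero.

If $\mathrm E[e^\varepsilon]=1$, then $\Gamma_1=\{0,1\}$ and $M<1$ on $(0,1)$. Apply Theorem 2 to $L(e^y,e^x)$. The factor is $1$ only in case (i) with $(\alpha,\beta)=(0,1)$, which says that $L$ is a Bregman loss. Pairs $0<\alpha<\beta<1$ with $M(\alpha)=M(\beta)<1$ always exist. ∎

**Proof of Theorem 3.** Let $w_0$ be the moment generating function of the uniform distribution on the solid ellipsoid bounded by $\Sigma^{1/2}\mathbb S$. The divergence theorem gives
$$\nabla\psi_\Sigma(z)=k^{-1}w_0(z)\,\Sigma z.\tag{A.6}$$
With $a=0$, the loss (2) is smooth, and it is coercive in $x$ with positive definite Hessian. By (A.6), the minimizer of $\bar L(F,\cdot)$ is a weighted average of the support points of $F$. The loss differences are signed mixtures of the $e_\theta$ with $\theta\in\Gamma_c$. Hence D2–D4 hold and the factor is $c$. Together with Theorem 1, this proves sufficiency.

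Conversely, let $L$ be null $\nu$-robust. By Lemmas 1 and 4, it has a factor $c$ with $\Gamma_c\neq\emptyset$, so $c\ge1$. If $c=1$, Theorem 1 applies. So let $c>1$ and $K=\{M\le c\}$.

The convex set $K$ is closed by Fatou's lemma, and it is bounded because $M\to\infty$ along every ray from zero. By D4, $M$ is smooth near $K$, and $\nabla M$ vanishes only at zero. Thus $\partial K=\Gamma_c$ is a compact smooth hypersurface. Let $\mathcal E$ be the space of functions $\int e_\theta\,\mu(\mathrm d\theta)$, where $\mu$ is a finite signed measure on $\Gamma_c$.

*Step 1: The direction of the gradient.* Put $V_x(y)=-H(x)^{-1}\nabla_xL(y,x)$. Since $\nabla_xL$ vanishes on the diagonal, $V_x(x+z)=z+o(|z|)$. Let $y\ne x$ and $s>0$. By Lemma 2(ii), some distribution with positive weights on $y$ and $x-s(y-x)$ has minimizer $x$. So $V_x(y)$ is a negative multiple of $V_x(x-s(y-x))$. Letting $s\to0$ gives
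$$V_x(y)=w_x(y)\,(y-x),$$
where $w_x$ is positive and continuous with $w_x(x)=1$. Hence Lemma 3 applies with $x^*=x$, $\mathcal Y=\mathbb R^k$ and $V=V_x$.

*Step 2: For every $x$, the components of $V_x$ lie in $\mathcal D+\mathcal E$ and span it modulo $\mathcal E$.* Choose finitely many $x_j$ such that the $\lambda(x_j)$ positively span $\mathbb R^k$. Fix $u\in\mathbb R^k$. By (A.3) at the $2k$ points $x\pm$ (unit coordinate vector), $\lambda(x+su)/s$ is bounded as $s\downarrow0$. So there are bounded $a_j(s)\ge0$ with $\lambda(x+su)/s+\sum_ja_j(s)\lambda(x_j)=0$. Again by (A.3),
$$p_s=s^{-1}d(\cdot,x+su,x)+\sum_ja_j(s)\,d(\cdot,x_j,x)\ \ge\ 0.$$
Deny's theorem represents $p_s$ by a measure on the compact set $\Gamma_c$, whose mass $p_s(0)$ is bounded. Along a subsequence, the $a_j(s)$ converge and the measures converge weakly. Hence $\langle u,\nabla_xL(\cdot,x)\rangle\in\mathcal D+\mathcal E$, and in particular $PV_x=cV_x$.

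Deny's theorem now applies to the nonnegative function $d(\cdot,x',x)-\langle\lambda(x'),V_x\rangle$ and places it in $\mathcal E$, for every $x'$. This proves the claim.

*Step 3: $w_x$ is the Laplace transform of a Schwartz distribution supported in $K$.* We first find a real polynomial $q$ of degree at most two with two properties. It has a real zero at which $\nabla q\neq0$, and $qw_x$ is the Laplace transform of a Schwartz distribution supported in $\Gamma_c$.

If $(\mathcal D+\mathcal E)/\mathcal E$ has dimension below $k$, then $\langle u,V_x\rangle\in\mathcal E$ for some $u\ne0$, and we take $q(y)=\langle u,y-x\rangle$. Otherwise, fix $x'\ne x$. By Step 2, $V_{x'}=AV_x+m$ with an invertible matrix $A$ and $m\in\mathcal E^k$. Choose $j$ with $(A(x'-x))_j\ne0$, choose $i\ne j$, and put
$$q(y)=(y-x')_i\,(A(y-x))_j-(y-x')_j\,(A(y-x))_i.$$
Then $q(x')=0$ and $\partial_iq(x')\neq0$. Since $V_{x'}(y)$ is parallel to $y-x'$,
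$$q(y)w_x(y)=(y-x')_j\,m_i(y)-(y-x')_i\,m_j(y).$$
This has the required form, because multiplying a Laplace transform by a coordinate amounts to differentiating the distribution.

Either $q$ is irreducible over $\mathbb C$, or it is a product of two non-proportional real affine factors. (Repeated or complex conjugate factors would make $\nabla q$ vanish at all real zeros.) Each irreducible factor thus vanishes on a piece of a smooth real hypersurface, and so does the entire extension $G$ of $qw_x$. By the identity theorem and irreducibility, $G$ vanishes on the whole complex zero set of each factor. Hence $G/q$ is entire.

We now use Hörmander (1990, Theorem 7.3.2). If the Fourier–Laplace transform of a compactly supported distribution, divided by a polynomial, is entire, then the quotient is the transform of a distribution whose support has the same convex hull. Therefore $w_x(x+z)=\int e^{\langle\theta,z\rangle}W(\mathrm d\theta)$ for a Schwartz distribution $W$ supported in $K$.

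*Step 4: $W$ is uniform on $K$.* The function $V_x(x+z)=z\,w_x(x+z)$ is the Laplace transform of $-\nabla W$. As $M$ is finite near $K$, the equation $PV_x=cV_x$ gives $(M-c)\nabla W=0$. So $W$ equals a constant $C_0$ on $\operatorname{int}K$.

The remainder $W_1=W-C_0\mathbf 1_K$ is supported in $\Gamma_c$. It also satisfies $(M-c)\nabla W_1=0$, since $\nabla\mathbf 1_K$ is a measure on $\Gamma_c$. In local coordinates whose first entry is $r=M-c$, we can write $W_1=\sum_{j\le N}\delta^{(j)}(r)\otimes g_j$, and $r\partial_rW_1=0$. Because $r\partial_r\delta^{(j)}=-(j+1)\delta^{(j)}$, all $g_j$ vanish.

Let $w$ be the moment generating function of the uniform distribution on $K$. Using $w_x(x)=1$, we have shown that
$$\nabla_xL(y,x)=-w(y-x)\,H(x)(y-x)\qquad\text{for all }x,y.\tag{A.7}$$

*Step 5: $K$ is an ellipsoid.* As in Fissler and Ziegel (2016), we exploit the symmetry of second derivatives. Evaluating (A.7) at $k$ fixed points $y$ with linearly independent $y-x$ shows that $H$ is continuously differentiable. With $z=y-x$ and $H=H(x)$, symmetry gives
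$$(Hz)_i\,\partial_j\log w(z)-(Hz)_j\,\partial_i\log w(z)=((\partial_jH)z)_i-((\partial_iH)z)_j .$$
The right side is linear in $z$, so the left side equals its linearization at zero. Put $\theta_0=\nabla\log w(0)$. It follows that $\nabla\log w(z)-\theta_0$ is parallel to $Hz$.

The matrix $H$ is positive definite and $k\ge2$. So $e^{-\langle\theta_0,z\rangle}w(z)$ depends only on $\langle z,Hz\rangle$. By uniqueness of moment generating functions, $H^{-1/2}(K-\theta_0)$ is rotation invariant, and hence a ball. Thus $\Gamma_c=\theta_0+\Sigma^{1/2}\mathbb S$, where every $H(x)$ is a positive multiple of $\Sigma$.

By (A.6) and (A.7), $\nabla_xL(y,x)=C(x)e^{\langle\theta_0,y\rangle}\nabla_x[\psi_\Sigma(y-x)]$ for a continuously differentiable $C(x)>0$. Symmetry now makes $\nabla C(x)$ parallel to $\Sigma(y-x)$ for every $y$. So $C$ is constant, and (2) follows. ∎

## Appendix B: Technical Derivations

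**Proof of Lemma 4.** We construct $x^*$ and $V$ as in Lemma 3, without differentiability of $L$. Let $\mathcal Y\subset\mathbb R^k$ be countable and dense, with any $k+1$ of its points affinely independent. Let $S$ be a simplex with vertices $y_0,\dots,y_k\in\mathcal Y$.

*Step 1: New coordinates for the forecast.* Put $\xi(x)=(L(y_i,x)-L(y_0,x))_{i=1}^k$. This map is injective on $S$. Indeed, if $\xi(x)=\xi(x')$, then $\bar L(F_z,x)-\bar L(F_z,x')$ does not depend on $z$. For $x\ne x'$, however, it takes both signs by Lemma 2(ii).

By invariance of domain, $\xi(\operatorname{int}S)$ contains a closed ball $\mathbb B$ of positive radius. For $\zeta\in\mathbb B$, put $\ell_y(\zeta)=L(y,\xi^{-1}(\zeta))$, with the inverse taken in $S$.

Fix $y$ and a small $\eta\ge0$. By Lemma 2(ii), each $\zeta\in\mathbb B$ minimizes $\ell_{y_0}+\eta\ell_y$ plus some linear function. So $\ell_{y_0}+\eta\ell_y$ has a subgradient everywhere on $\mathbb B$ and is convex. Hence $\ell_y$ is a difference of convex functions, and it is differentiable on a dense $G_\delta$ subset of $\operatorname{int}\mathbb B$.

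By Baire's theorem, there is $x^*\in\xi^{-1}(\operatorname{int}\mathbb B)$ with two properties. All $\ell_y$ with $y\in\mathcal Y$ are differentiable at $\xi(x^*)$, and $x^*$ lies on no hyperplane spanned by $k$ points of $\mathcal Y$. Put $V(y)=\nabla\ell_y(\xi(x^*))$.

The first implication in (A.2) is the first-order condition. The values of $V$ span $\mathbb R^k$ linearly, because $V(y_i)-V(y_0)$ is the $i$th unit vector. Moreover, Lemma 2(ii), D3 and the choice of $x^*$ give the following.

($*$) If $x^*$ is in the convex hull of $k+1$ points of $\mathcal Y$, then their $V$-values satisfy a linear relation with strictly positive coefficients.

*Step 2: Any distinct $u_1,\dots,u_k\in\mathcal Y$ have linearly independent $V$-values.* Let $E$ be the span of these values. By density, some $u_0\in\mathcal Y$ puts $x^*$ inside the simplex with vertices $u_0,\dots,u_k$. Then $V(u_0)\in E$ by ($*$).

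For any other $y\in\mathcal Y$, the ray from $y$ through $x^*$ leaves this simplex through a facet. So $x^*$ is in the convex hull of $y$ and $k$ of the $u_i$, and ($*$) gives $V(y)\in E$. Hence $E=\mathbb R^k$. By ($*$), the vectors $V(u_0),\dots,V(u_k)$ also positively span $\mathbb R^k$.

*Step 3: The second implication in (A.2).* Let $x^*\notin\operatorname{conv}\operatorname{supp}F$. The finite set $\operatorname{supp}F-x^*$ lies in an open half-space bounded by a hyperplane through zero. It therefore lies in the interior of a cone with $k$ linearly independent generators. By density, we may take these to be $x^*-u_1,\dots,x^*-u_k$ with $u_i\in\mathcal Y$.

For each $y\in\operatorname{supp}F$, we then have $x^*\in\operatorname{conv}\{y,u_1,\dots,u_k\}$. By ($*$), $V(y)$ has strictly negative coordinates in the basis $V(u_1),\dots,V(u_k)$. So $\int V\,\mathrm dF\ne0$.

*Step 4: Conclusion.* By Lemma 3, continuity and density of $\mathcal Y$,
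$$a_j\ge0,\quad\sum_ja_j\lambda(x_j)=0\quad\Longrightarrow\quad\sum_ja_j\,d(\cdot,x_j,x^*)\ge0\ \text{ on }\mathbb R^k.\tag{B.1}$$
The $\lambda(x)$ positively span $\mathbb R^k$. So any nonnegative combination of the $d(\cdot,x,x^*)$ can be completed to one as in (B.1) by adding further nonnegative multiples. Completing $d(\cdot,x,x^*)$ with $x\neq x^*$ gives a nonnegative element of $\mathcal D$ that is positive at $x^*$.

Now let $f=\sum_ja_jd(\cdot,x_j,x^*)$ have real coefficients with $\sum_ja_j\lambda(x_j)=0$. Complete $\sum_j|a_j|\,d(\cdot,x_j,x^*)$ to a function $p$ as in (B.1). Then (B.1) also applies to $f+p$, so $f=(f+p)-p$ is a difference of nonnegative elements of $\mathcal D$. The functions $d(\cdot,x,x^*)$ span $\mathcal D$, and we imposed only $k$ linear conditions on the coefficients. ∎

**Proof of Lemma 5.** Put $R=P/c$ and $\gamma=\beta-\alpha$. We show that $\sum_nR^n(Rf^+-f^+)$ converges, which makes $f$ a difference of nonnegative solutions. Step 2 is a finite-sample variant of the exchangeability approach to Deny's theorem (e.g., Alzaid et al., 1987). Constants $C$ may change from line to line.

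*Step 1: A first bound.* Let $u=f\mathbf 1_{(b,\infty)}$, $v=-f\mathbf 1_{(-\infty,-b)}$ and $m=f-u+v$. The function $m$ is bounded with compact support, and $Re_\theta\le e_\theta$ for $\theta\in[\alpha,\beta]$. So $|m|+R|m|\le Ce_\theta$ for these $\theta$.

The function $ue_{-\alpha}$ is nondecreasing on $\mathbb R$, and $ve_{-\beta}$ is nonincreasing. Hence $Ru\le Ce_\alpha$ on $(-\infty,0]$, and $Rv\le Ce_\beta$ on $[0,\infty)$. Since $Ru-u=(Rv-v)-(Rm-m)$, we get $|Ru-u|\le C(e_\alpha+e_\beta)$ on $\mathbb R$.

Let $X,X_1,X_2,\dots$ be i.i.d. with distribution $c^{-1}e^{\alpha z}\nu(\mathrm dz)$. Put $Q\chi(y)=\mathrm E[\chi(y+X)]$ and $G=ue_{-\alpha}$. Then $QG=e_{-\alpha}Ru$ and $Qe_\gamma=e_\gamma$, so
$$|Q^nG-G|\le Cn(1+e_\gamma)\qquad\text{for all }n\ge0.\tag{B.2}$$

*Step 2: A second-order inequality.* As $\mathrm E[e^{\gamma X}]=1$ and $X$ is not degenerate, there are $0<h<h'$ with $p=\mathrm P(X\in I)>0$, where $I=[-h',-h]$. Put $A\chi(y)=\mathrm E[\chi(y+X)\mid X\in I]$ and $\tau=e^{-\gamma h/2}$, and fix $\rho\in(\tau,1)$. Then $AG\le G$ and $Ae_\gamma\le\tau^2e_\gamma$.

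Let $N_n$ count the $i\le n$ with $X_i\in I$. For $n\geq2$, exchangeability gives
$$\begin{aligned}0&\le\mathrm E\Big[\Big(\frac{N_n}{np}-\rho\Big)^2G(\cdot+X_1+\dots+X_n)\Big]\\&=\Big(1-\frac1n\Big)A^2Q^{n-2}G+\Big(\frac1{np}-2\rho\Big)AQ^{n-1}G+\rho^2Q^nG.\end{aligned}$$
With (B.2), this yields
$$(A-\rho)^2G\ \ge\ -C\big[G/n+n(1+e_\gamma)\big]\qquad\text{for all }n\ge2.\tag{B.3}$$

*Step 3: Exponential decay.* Fix $y>0$, and put $J=\lceil y/h\rceil$ and $s_j=A^j(A-\rho)G(y)$. Then $s_J=0$, because $G$ vanishes on $(-\infty,0]$. For $j<J$ we have $y-jh>0$, so $A^j(1+e_\gamma)(y)\le2\tau^{2j}e^{\gamma y}$.

Let $N\geq2$. Applying $A^j$ to (B.3) with $n=\lceil N\tau^{-j}\rceil$ gives
$$s_{j+1}-\rho s_j\ge-C\tau^j\big[G(y)/N+Ne^{\gamma y}\big],\qquad0\le j<J.$$
Multiply by $\rho^{-j-1}$ and sum over $j$. Since $\tau<\rho$, we obtain $s_0\le C[G(y)/N+Ne^{\gamma y}]$, where $C$ depends on neither $y$ nor $N$.

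Fix $N$ so large that $\kappa=\rho+C/N<1$. Then, with a new constant $C$,
$$G(y-h')\le AG(y)\le\kappa G(y)+Ce^{\gamma y}.$$
This holds trivially for $y\le0$ as well. As $\kappa>e^{-\gamma h'}$, iteration gives $G(y-jh')\le\kappa^j[G(y)+Ce^{\gamma y}]$ for all $y$ and $j\geq0$. Setting $y=X$ and taking expectations, we get $QG(-jh')\le C\kappa^j$.

Since $QG$ is nondecreasing, $Ru\le Ce_{\alpha+\eta}$ on $(-\infty,0]$ for all small $\eta\in(0,\gamma)$. The same argument, applied to $-f(-\cdot)$ and $-\varepsilon$, gives $Rv\le Ce_{\beta-\eta}$ on $[0,\infty)$.

*Step 4: Conclusion.* Let $r=Rf^+-f^+=Rf^--f^-\ge0$. Then $r\le\min(Ru,Rv)+R|m|$, so $r\le C(e_{\alpha+\eta}+e_{\beta-\eta})$ on $\mathbb R$. By strict convexity, $M<c$ on $(\alpha,\beta)$. Hence $\bar r=\sum_{n\ge0}R^nr$ converges and is locally bounded, and $R\bar r=\bar r-r$.

The functions $f^++\bar r$ and $f^-+\bar r$ are therefore nonnegative and invariant under $R$. By Deny's theorem, each agrees almost everywhere with an element of $\operatorname{span}(e_\alpha,e_\beta)$. Their difference $f$ is continuous, so it belongs to this span. ∎
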